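# A SHORT PROOF OF THE DESIGN-ADAPTIVE RANDOM RATE FOR RECURRENT MARKOV TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guerre (2004) estimates the Lipschitz conditional mean of a Hilbert-valued Markov chain with a bandwidth that balances the bias against the observed number of visits. The main theorem there states that the estimator attains the resulting random rate, uniformly over a class of recurrent chains. We give a short proof that uses no split chain, mixing coefficient, invariant measure or covering number. It needs four moments instead of eight and yields a finite-sample inequality without any recurrence assumption. It also covers general kernels, and one of its lemmas leads quickly to the minimax lower bound. A counterexample shows that the printed theorem needs one correction: the number of visits must diverge in probability, and not only in mean.

**Résumé :** Nous donnons une preuve courte du théorème de Guerre (2004) sur la vitesse aléatoire d'un estimateur à noyau pour des chaînes de Markov récurrentes. Elle fournit une inégalité non asymptotique sous un moment d'ordre quatre. Un contre-exemple montre que le nombre de visites doit diverger en probabilité, et pas seulement en moyenne.

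*AMS subject classifications.* Primary 62M10; secondary 62G08, 60J05.

*Key words and phrases.* Design-adaptation, random rate, small set, maximal inequality.

## 1. Introduction

When a time series may be null recurrent, the sample size says little about the amount of data near a given point. Karlsen and Tjøstheim (2001) studied kernel estimators in this situation, with bandwidths restricted by the recurrence rate. Guerre (2004) let the observed visits choose the bandwidth. Theorem 2 of that paper, its main result, asserts that the resulting uniform kernel estimator converges at an observable random rate, uniformly over a large class of Markov chains. Its Theorem 3 treats other kernels, and its Theorem 4 shows that the rate cannot be improved.

The original proof is the only one we know. It finds the order of the number of visits by splitting the chain. It then studies the mixing and the invariant law of the chain watched on the estimation domain, derives sixth-moment bounds, and locates the random bandwidth between two deterministic sequences. It ends with chaining in two parameters. Related work does not provide a substitute. Delattre and Gaïffas (2011) obtain a random rate from the martingale structure alone, but for a Lepski estimator on a grid, with subgaussian noise and a logarithmic factor. The regenerative bounds for empirical processes of Adamczak (2008) and Jerison (2026) use tail conditions on return times that exclude null recurrence.

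The present proof has three steps. First, the normalized error is bounded by a path functional that grows by at most one noise term when an observation is put in front of the sample. An induction then reduces the problem to a chain started from the minorizing measure. Second, for that chain, the random bandwidth only has to be bounded from above by one deterministic bandwidth. Third, the supremum over smaller bandwidths is controlled by one bisection. Besides the Markov property, the upper bounds use only Burkholder's square function inequality, which the original proof also uses.

Several ingredients are classical. For additive functionals, Lemma A.1 is a familiar consequence of regeneration, see Nummelin (1984). The first-passage argument in Lemma A.2-(ii) is the one that Guerre (2004) takes from Chen (1999a) for an atom, see also Chen (1999b). In Lemma A.3, the moment expansion follows Khas'minskii (1959), the bisection follows Billingsley (1968) and Móricz (1976), and truncating at each scale is an idea of Ossiander (1987). The lower bound is Le Cam's two-point argument with Guerre's alternatives. Our contribution is the reduction in the first step and the short route that it opens.

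Section 2 presents the estimators and the idea of the proof. Section 3 states the assumptions and results. Section 4 shows why the recurrence condition has to be corrected. Appendix A proves the theorems, and Appendix B proves the two propositions of Section 4.

## 2. The estimators and the proof: an overview

Let $X_0,\dots,X_T$ be observations from a time-homogeneous Markov chain in a separable real Hilbert space $(\mathcal X,\|\cdot\|)$. Write
$$m(y)=\mathbb E[X_t\mid X_{t-1}=y],\qquad e_t=X_t-m(X_{t-1}).$$
The target is $m(x)$, where $x$ lies in an open set $\mathcal D$. Put
$$N_T(\mathcal D)=\sum_{t=1}^T\mathbb I(X_{t-1}\in\mathcal D),\qquad N_T(b)=\sum_{t=1}^T\mathbb I(\|X_{t-1}-x\|\le b).$$
Given $L,\sigma>0$, the estimator, bandwidth and rate of Guerre (2004) are
$$m_T(x;b)=\frac{\sum_{t=1}^TX_t\,\mathbb I(\|X_{t-1}-x\|\le b)}{N_T(b)},\qquad \widehat b_T=\min\{b\ge0;\ L^2b^2N_T(b)\ge\sigma^2\},\qquad R_T=\frac1{L\widehat b_T}.\tag{2.1}$$

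For a general kernel $K$ and $h>0$, set $w_h(y)=K(\|y-x\|/h)$ and, with sums over $t=1,\dots,T$,
$$\mu_T(x;h)=\frac{\sum X_tw_h(X_{t-1})}{\sum w_h(X_{t-1})},\qquad B_T(h)=\frac{\sum\|X_{t-1}-x\|w_h(X_{t-1})}{\sum w_h(X_{t-1})},$$
$$N_T(h;K)=\sum w_h^2(X_{t-1}),\qquad V_T(h)=\frac{\left(\sum w_h(X_{t-1})\right)^2}{N_T(h;K)}.$$
The pilot bandwidth is $\widehat h_{0T}=\min\{h>0;\ L^2h^2N_T(h;K)\ge\sigma^2\}$. Fix $\kappa_0>1$. We allow any measurable bandwidth $\widehat h_T>0$ such that
$$\widehat h_T\le\kappa_0\widehat h_{0T},\qquad \kappa_0^{-1}N_T(\widehat h_{0T};K)\le N_T(\widehat h_T;K)\le\kappa_0N_T(\widehat h_{0T};K).\tag{2.2}$$
Its rate is $R_T(K)=\big(L^2B_T^2(\widehat h_T)+\sigma^2/V_T(\widehat h_T)\big)^{-1/2}$. Every bandwidth admitted in Guerre (2004, (2.7)) satisfies (2.2), because $N_T(h;K)\le V_T(h)$ when $0\le K\le1$.

Multiplied by $R_T$, the bias of $m_T(x;\widehat b_T)$ is at most one, and its stochastic error is at most a constant times
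$$\widehat b_T\,\sup_{h\le\widehat b_T}\Big\|\sum_{t=1}^T\mathbb I(\|X_{t-1}-x\|\le h)\,e_t\Big\|.\tag{2.3}$$
Taking the supremum makes (2.3) monotone in the bandwidth. An extra observation in front of the sample can only decrease $\widehat b_T$, and it adds one term to the sum. This is why the beginning of the path can be discarded at bounded cost, however long it lasts.

## 3. Assumptions and main results

### 3.1. Assumptions

Fix $\kappa>0$, $\delta\in(0,1]$ and an integer $d\ge1$. Fix also a probability measure $\underline P$ with $\underline P(\mathcal D)=1$ that gives positive mass to every ball of positive radius centered in $\mathcal D$.

**DEFINITION 1.** *The class $\mathcal M$ consists of the laws $\mathbb P$ of time-homogeneous Markov chains, with arbitrary initial distribution, such that:*

*i. $\mathbb P(\|X_t-x\|=h)=0$ for all $t\ge0$, $x\in\mathcal D$ and $h\ge0$.*

*ii. $m(\cdot)$ is $L$-Lipschitz on $\mathcal D$.*

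*iii. $\mathbb E[\|e_t\|^4\mid X_{t-1}=y]\le\kappa^4$ for all $y\in\mathcal D$.*

*iv. $\mathbb P(X_{t+d}\in A\mid X_t=y)\ge\delta\underline P(A)$ for all $y\in\mathcal D$ and all Borel sets $A$.*

The class $\mathcal P_{\mathcal D}(L,\sigma)$ of Guerre (2004) is contained in $\mathcal M$. It imposes (i), (ii), and (iv) with $\delta=1-\rho^d$. Its moment conditions include $\mathbb E^{1/8}[\langle e_t,v_j\rangle^8\mid X_{t-1}=y]\le\kappa_2\sigma_j$ on $\mathcal D$, for an orthonormal basis $\{v_j\}$ and numbers $\sigma_j$ with $\sum_j\sigma_j^2=\sigma^2$. Minkowski's inequality applied to $\sum_j\langle e_t,v_j\rangle^2$ gives (iii) with $\kappa=\kappa_2\sigma$. That class also requires, for a given diverging sequence $\underline n_T$,
$$\mathbb E_{\mathbb P}N_T(\mathcal D)\ge\underline n_T\quad\text{for all }T\ge1.\tag{3.1}$$
Our finite-sample bounds need no such condition. For limits we use the following one.

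**ASSUMPTION R.** *The family $\mathcal Q\subset\mathcal M$ satisfies $\lim_{T\to\infty}\sup_{\mathbb P\in\mathcal Q}\mathbb P(N_T(\mathcal D)\le k)=0$ for every $k$.*

The last two assumptions are those of Guerre (2004). They serve only for Theorems 2 and 3 respectively.

**ASSUMPTION K.** *$K:\mathbb R^+\to[0,1]$ is continuous and nonincreasing, vanishes outside $[0,1]$, and satisfies $K(0)=1$ and $K(1/2)>0$.*

**ASSUMPTION P.** *$\mathcal X=\mathbb R$, $d=1$, and for some $\kappa_3\ge0$ the law $\mathcal N(a,\sigma^2)$ is at least $\delta\underline P$ whenever $|a|\le\kappa_3+1$. The moment conditions admit $\mathcal N(0,\sigma^2)$ innovations, that is, $\kappa=\kappa_2\sigma$ with $\kappa_2^8\ge105$.*

### 3.2. Main results

**THEOREM 1.** *For each $x\in\mathcal D$ there is a finite constant $C$ such that, for all $T\ge1$ and all $\mathbb P\in\mathcal M$,*
$$\mathbb E_{\mathbb P}\min\Big(R_T\big\|m_T(x;\widehat b_T)-m(x)\big\|,\ N_T(\mathcal D)\Big)\le C.\tag{3.2}$$
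*Consequently, for every family $\mathcal Q$ satisfying Assumption R,*
$$\lim_{T,z\to+\infty}\ \sup_{\mathbb P\in\mathcal Q}\mathbb P\Big(R_T\big\|m_T(x;\widehat b_T)-m(x)\big\|\ge z\Big)=0.\tag{3.3}$$

Theorem 2 of Guerre (2004) is (3.3) with $\mathcal Q=\mathcal P_{\mathcal D}(L,\sigma)$. Its proof begins by deducing Assumption R from (3.1). Proposition 1 below shows that this deduction fails, and that (3.3) is false under (3.1) alone. Replacing (3.1) by Assumption R is our only correction to the statement. It agrees with the informal hypothesis in Section 2 of that paper, which is that $N_T(\mathcal D)$ diverges. Inequality (3.2) holds on the whole of $\mathcal P_{\mathcal D}(L,\sigma)$ as printed.

**THEOREM 2.** *Under Assumption K and (2.2), both conclusions of Theorem 1 hold with $R_T(K)\|\mu_T(x;\widehat h_T)-m(x)\|$ in place of $R_T\|m_T(x;\widehat b_T)-m(x)\|$.*

The rate remains optimal after the correction. Let $m_0$ be continuous on $\mathbb R$. On $\mathcal D$, let it be $L/2$-Lipschitz and bounded in absolute value by $\kappa_3$. For $x\in\mathcal D$ and $0\le b\le1/L$ with $[x-b,x+b]\subset\mathcal D$, put
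$$m_b(y)=m_0(y)+\tfrac L2\,(b-|y-x|)_+ .$$
Let $\mathbb P^b$ be the law of $X_0=e_0$, $X_t=m_b(X_{t-1})+e_t$, with i.i.d. $\mathcal N(0,\sigma^2)$ innovations. Let $\mathcal Q_0$ collect these laws over all such $x$ and $b$.

**THEOREM 3.** *Let Assumption P hold. Suppose that some continuous $U\ge0$, tending to infinity with $|y|$, satisfies $\mathbb E\,U(m_0(y)+e_1)\le U(y)$ outside a compact interval. Then $\mathcal Q_0$ satisfies Assumption R and lies in $\mathcal P_{\mathcal D}(L,\sigma)$ for a suitable diverging $\underline n_T$. If $m_0=0$, any $\underline n_T\le\delta T$ is suitable. For all $x\in\mathcal D$ and all small $\epsilon>0$,*
$$\liminf_{T\to\infty}\ \inf_{\widehat m_T}\ \sup_{0\le b\le\epsilon}\mathbb P^b\Big(R_T|\widehat m_T-m_b(x)|\ge\tfrac18\Big)\ge\frac\delta4,$$
*where the infimum is over all estimators based on $X_0,\dots,X_T$.*

Since $|m_b(x)-m_0(x)|=Lb/2$, this contains Theorem 4 and Corollary 1 of Guerre (2004).

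## 4. Examples on the recurrence condition

Condition (3.1) allows half of the paths to stay away from $\mathcal D$ for an arbitrarily long time. Requiring each chain to be ergodic does not prevent this.

**PROPOSITION 1.** *Take $\mathcal X=\mathbb R$, $\mathcal D=(-1,1)$, $L=\sigma=\kappa_2=d=\delta=1$, $\underline P$ uniform on $\mathcal D$, and $\underline n_T\le T/2$. For all $T\ge1$ and $z>0$,*
$$\sup_{\mathbb P\in\mathcal P_{\mathcal D}(L,\sigma)}\mathbb P\Big(N_T(\mathcal D)=0,\ R_T|m_T(0;\widehat b_T)-m(0)|\ge z\Big)\ge\frac12 .$$
*This remains true when the supremum is restricted to uniformly ergodic chains.*

The proposition contradicts Theorems 1 and 2 of Guerre (2004) as printed. The error is in Step 1 of the proof of the former. There, the conditional probability of regenerating at time $t$, given no earlier regeneration, is replaced by the unconditional one.

For suitable initial laws, (3.1) is enough.

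**PROPOSITION 2.** *For each $M\ge1$, the members of $\mathcal P_{\mathcal D}(L,\sigma)$ whose initial law is at most $M\underline P$ satisfy Assumption R.*

Assumption R also holds for any single chain in $\mathcal M$ that visits $\mathcal D$ infinitely often almost surely. Moreover, it is necessary for $R_T$ to diverge in probability uniformly. Indeed, if the closed ball of center $x$ and radius $r$ lies in $\mathcal D$, then $N_T(\mathcal D)\le k$ forces $R_T\le\max(1/(Lr),\sqrt k/\sigma)$.

## APPENDIX A: PROOFS OF MAIN RESULTS

### A.1. Additional notations and conventions

Fix $\mathbb P\in\mathcal M$ and set $c=d/\delta\ge1$. Let $\mathbb P_y$ and $\mathbb P_*$ be the laws of the chain with the same transition kernel, started from $y$ and from $\underline P$. Write $|\xi|_p=(\mathbb E_*\|\xi\|^p)^{1/p}$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$.

A *weight* is a Borel function $f:\mathcal X\to[0,1]$ that vanishes outside $\mathcal D$. For a weight $f$, define
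$$Z_T(f)=\sum_{t=1}^Tf(X_{t-1}),\qquad G_T(f)=\mathbb E_*Z_T(f),\qquad S_T(f)=\sum_{t=1}^Tf(X_{t-1})e_t .$$

We use the square function inequality of Burkholder (1988): Hilbert-valued martingale differences $\eta_t$ satisfy
$$\Big|\sum_{t=1}^T\eta_t\Big|_4\le3\,\Big|\sum_{t=1}^T\|\eta_t\|^2\Big|_2^{1/2}.\tag{A.1.1}$$

### A.2. Intermediate results

The first lemma removes the initial distribution.

**LEMMA A.1.** *Let $Y_T=Y_T(X_0,\dots,X_T)\ge0$ be measurable functionals with $Y_0=0$ and*
$$Y_T(X_0,\dots,X_T)\le\xi(X_0,X_1)\,\mathbb I(X_0\in\mathcal D)+Y_{T-1}(X_1,\dots,X_T),\tag{A.2.1}$$
*where $\xi\ge0$ and $\mathbb E_y\xi(X_0,X_1)\le a$ for $y\in\mathcal D$. Then, for every initial distribution,*
$$\mathbb EY_T\le ac+\max_{s\le T}\mathbb E_*Y_s .$$

**Proof of Lemma A.1.** Call the maximum $M$. We show by induction on $s\le T$ that $\mathbb E_yY_s\le ac+M$ for all $y$. For $s\le d$, iterating (A.2.1) gives $\mathbb E_yY_s\le ad\le ac$.

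Let $s>d$. If $y\notin\mathcal D$, apply (A.2.1) once and use the induction hypothesis. If $y\in\mathcal D$, apply it $d$ times. By Definition 1-(iv), the law of $X_d$ is $\delta\underline P$ plus a nonnegative measure of mass $1-\delta$. Hence
$$\mathbb E_yY_s\le ad+\delta M+(1-\delta)(ac+M)=ac+M.\qquad\square$$

**LEMMA A.2.** *For every weight $f$ and every $k\ge0$:*

*i. $\mathbb E_yZ_T(f)\le c+G_T(f)$ for all $y$.*

*ii. $\mathbb P_*(Z_T(f)\le k)\le(k+c)/(G_T(f)+c)$.*

*iii. $\delta\big(\int f\,d\underline P\big)\,\mathbb E_{\mathbb P}\big[N_T(\mathcal D)\,\mathbb I(Z_T(f)\le k)\big]\le k+d$.*

**Proof of Lemma A.2.** (i) Apply Lemma A.1 with $Y_T=Z_T(f)$ and $\xi=1$.

(ii) Consider the stopping time $\tau=\inf\{t\ge0;\ f(X_0)+\dots+f(X_t)>k\}$. The terms before $\tau$ add up to at most $k$, and $\{\tau<T\}=\{Z_T(f)>k\}$. The Markov property at $\tau$ and (i) give
$$G_T(f)\le k+\mathbb P_*(Z_T(f)>k)\,(c+G_T(f)),$$
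which rearranges into (ii).

(iii) On every path, $\sum_{t=0}^{T-1}f(X_{t+d})\,\mathbb I(Z_{t+1}(f)\le k)\le k+d$. Indeed, if $t$ is the last index with a nonzero indicator, the sum is at most $Z_{t+1}(f)+d$. Take expectations, use
$$\mathbb E[f(X_{t+d})\mid\mathcal F_t]\ge\delta\Big(\int f\,d\underline P\Big)\mathbb I(X_t\in\mathcal D),$$
and note that $Z_{t+1}(f)\le Z_T(f)$. $\square$

Next comes the maximal inequality. Fix $T$. Let $\mathcal W$ be the set of families $F=\{f_h,\ 0\le h\le1\}$ of weights such that:

- $f_h$ is nondecreasing in $h$ and right-continuous in $h$ on $(0,1)$;
- $h\mapsto G_T(f_h)$ is continuous;
- $f_0=0$ and $G_T(f_1^2)\le1$.

Put $S^*(F)=\sup_h\|S_T(f_h)\|$. Right-continuity serves only to make this supremum measurable.

**LEMMA A.3.** *The number $A=\sup_{F\in\mathcal W}|S^*(F)|_4$ is at most $A_0=45\kappa(1+c)$.*

**Proof of Lemma A.3.** *Step 1. One weight.* We show that any weight $f$ with $G_T(f^2)\le1$ satisfies
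$$\Big|\sum_{t=1}^Tf^2(X_{t-1})\|e_t\|\Big|_4\le4\kappa(1+c),\qquad |S_T(f)|_4\le3\kappa(1+c).\tag{A.2.2}$$
Let $p\in\{2,4\}$ and $\xi_t=f^2(X_{t-1})\|e_t/\kappa\|^{4/p}$. For $1\le i\le p$, Definition 1-(iii) gives $\mathbb E_*[\xi_t^i\mid\mathcal F_{t-1}]\le f^2(X_{t-1})$. By Lemma A.2-(i),
$$\mathbb E_*\Big[\sum_{s<t\le T}\xi_t^i\ \Big|\ \mathcal F_s\Big]\le1+c\quad\text{for all }s\ge0 .$$
Expand $(\sum_t\xi_t)^p$ and group equal indices. This gives at most $p^p$ sums of the form $\sum_{t_1<\dots<t_l}\xi_{t_1}^{i_1}\cdots\xi_{t_l}^{i_l}$, with $i_1+\dots+i_l=p$. Summing out $t_l,\dots,t_1$ in turn shows that each has mean at most $(1+c)^p$. Thus $|\sum_t\xi_t|_p\le p(1+c)$.

The case $p=4$ is the first bound in (A.2.2). The case $p=2$ and (A.1.1) give $|S_T(f)|_4\le3\kappa\sqrt{2(1+c)}$, which implies the second.

*Step 2. Bisection.* First, $A\le\kappa T$ is finite. Take $F\in\mathcal W$ and set $g_h=\min(f_h,2^{-1/2})$. Then $0\le f_h-g_h\le f_1^2$, because the difference is less than $1/2$ and vanishes unless $f_1^2>1/2$.

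The increments of $g_h$ and $g_h^2$ are at most twice those of $f_h$, so $G_T(g_h)$ and $G_T(g_h^2)$ are continuous in $h$. Choose $v$ with $G_T(g_v^2)=G_T(g_1^2)/2$, and define two families $F'$ and $F''$ by
$$f'_h=\sqrt2\,g_{\min(h,v)},\qquad f''_h=\sqrt2\,\big(g_{\max(h,v)}-g_v\big).$$
Both belong to $\mathcal W$; for $F''$, use $(g_1-g_v)^2\le g_1^2-g_v^2$. Treating $h\le v$ and $h>v$ separately gives
$$S^*(F)\le\sum_{t=1}^Tf_1^2(X_{t-1})\|e_t\|+\|S_T(g_v)\|+2^{-1/2}\max\big(S^*(F'),S^*(F'')\big).$$
The maximum has fourth moment at most $2A^4$. Hence (A.2.2) yields $A\le7\kappa(1+c)+2^{-1/4}A$, and the lemma follows. $\square$

We now bound the functional (2.3). Fix $x\in\mathcal D$ and $r\in(0,1]$ such that the closed ball of center $x$ and radius $r$ lies in $\mathcal D$. Let $K(z)=\mathbb I(z\le1)$, or let $K$ satisfy Assumption K. Set $w_0=0$. The functions $w_h$, $0\le h\le r$, are weights. They are nondecreasing in $h$ and right-continuous in $h>0$. For $\lambda>0$, define
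$$\overline b_T=\sup\{b\in[0,r];\ b^2Z_T(w_b^2)\le\lambda\},\qquad W_T=\overline b_T\sup_{h\le\overline b_T}\|S_T(w_h)\|,\qquad E_T=\{r^2Z_T(w_r^2)>\lambda\}.$$
By monotonicity,
$$\text{on }E_T,\text{ every }b>0\text{ with }b^2N_T(b;K)\le\lambda\text{ satisfies }b\le\overline b_T\le r.\tag{A.2.3}$$

**LEMMA A.4.** *There is a constant $C$, independent of $T$ and of $\mathbb P\in\mathcal M$, such that $\mathbb E_{\mathbb P}W_T\le C$ and $\mathbb E_{\mathbb P}[N_T(\mathcal D)\,\mathbb I(E_T^c)]\le C$.*

**Proof of Lemma A.4.** The second bound is Lemma A.2-(iii) with $f=w_r^2$ and $k=\lambda/r^2$, since $\int w_r^2\,d\underline P>0$.

For the first, we may assume that $\mathbb P(X_s\in\mathcal D)>0$ for some $s$, since otherwise $W_T=0$ almost surely. The law of $\{X_{s+d+t},t\ge0\}$ is then at least $\delta\,\mathbb P(X_s\in\mathcal D)\,\mathbb P_*$, so Definition 1-(i) also holds under $\mathbb P_*$. By dominated convergence, $G_T(w_h)$ and $G_T(w_h^2)$ are continuous on $[0,r]$.

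Let $u\ge1$, and let $\beta>0$ be the largest $b\le r$ with $b^2G_T(w_b^2)\le u$. If $\beta=r$, then $\overline b_T\le\beta$. Otherwise $G_T(w_\beta^2)=u/\beta^2$, and Lemma A.2-(ii) gives
$$\mathbb P_*(\overline b_T>\beta)\le\mathbb P_*\big(Z_T(w_\beta^2)\le\lambda/\beta^2\big)\le\frac{\lambda+c}u .$$
The family $F=\{\beta u^{-1/2}w_{\beta h},\ 0\le h\le1\}$ belongs to $\mathcal W$, and $W_T\le\sqrt u\,S^*(F)$ when $\overline b_T\le\beta$. In both cases, Lemma A.3 therefore yields
$$\mathbb P_*(W_T>z)\le\frac{\lambda+c}u+\frac{A_0^4u^2}{z^4}.$$
Take $u=z^{4/3}$ and integrate over $z\ge1$. This gives $\mathbb E_*W_T\le1+3(\lambda+c+A_0^4)$ for every $T$.

Finally, deleting $X_0$ from the sample cannot decrease $\overline b_T$, and it changes each $S_T(w_h)$ by at most $\|e_1\|\mathbb I(X_0\in\mathcal D)$ in norm. Since $\overline b_T\le1$,
$$W_T(X_0,\dots,X_T)\le\|e_1\|\,\mathbb I(X_0\in\mathcal D)+W_{T-1}(X_1,\dots,X_T).$$
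Lemma A.1 with $a=\kappa$ gives $\mathbb E_{\mathbb P}W_T\le\kappa c+1+3(\lambda+c+A_0^4)$. $\square$

### A.3. Proofs of main results

**A.3.1. Proof of Theorem 1.** Take $K(z)=\mathbb I(z\le1)$ and $\lambda=\sigma^2/L^2$. Write $\Delta_T=R_T\|m_T(x;\widehat b_T)-m(x)\|$. Every $b<\widehat b_T$ has $b^2N_T(b)<\lambda$, so (A.2.3) gives $\widehat b_T\le\overline b_T\le r$ on $E_T$. On this event the estimator uses only points $X_{t-1}\in\mathcal D$. The Lipschitz condition and $L^2\widehat b_T^2N_T(\widehat b_T)\ge\sigma^2$ then give
$$\Delta_T\le1+\frac{\|S_T(w_{\widehat b_T})\|}{L\widehat b_TN_T(\widehat b_T)}\le1+\frac L{\sigma^2}\,\widehat b_T\|S_T(w_{\widehat b_T})\|\le1+\frac L{\sigma^2}W_T .$$
Thus, on every path,
$$\min(\Delta_T,N_T(\mathcal D))\le1+\frac L{\sigma^2}W_T+N_T(\mathcal D)\,\mathbb I(E_T^c),$$
and Lemma A.4 proves (3.2).

For $z\ge k>0$, Markov's inequality now gives $\mathbb P(\Delta_T\ge z)\le C/k+\mathbb P(N_T(\mathcal D)\le k)$. Choosing $k$ large and then $T$ large proves (3.3). $\square$

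**A.3.2. Proof of Theorem 2.** Take $\lambda=\kappa_0^3\sigma^2/L^2$. By continuity, $\widehat h_{0T}^2N_T(\widehat h_{0T};K)=\sigma^2/L^2$, so (2.2) gives $\widehat h_T^2N_T(\widehat h_T;K)\le\lambda$. By (A.2.3), both bandwidths are at most $\overline b_T$ on $E_T$.

On this event the bias is at most $LB_T(\widehat h_T)\le1/R_T(K)$. Moreover $R_T(K)\le V_T^{1/2}(\widehat h_T)/\sigma$ and $\sum_tw_h(X_{t-1})=(V_T(h)N_T(h;K))^{1/2}$. Using (2.2) again, we get on $E_T$
$$R_T(K)\|\mu_T(x;\widehat h_T)-m(x)\|\le1+\frac{\|S_T(w_{\widehat h_T})\|}{\sigma N_T^{1/2}(\widehat h_T;K)}\le1+\frac{\sqrt{\kappa_0}L}{\sigma^2}\,\widehat h_{0T}\|S_T(w_{\widehat h_T})\|\le1+\frac{\sqrt{\kappa_0}L}{\sigma^2}W_T .$$
Conclude as in A.3.1. $\square$

**A.3.3. Proof of Theorem 3.** Each $\mathbb P^b$ satisfies Definition 1, because on $\mathcal D$ the function $m_b$ is $L$-Lipschitz and $|m_b|\le\kappa_3+1$. Put
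$$\theta_t=\frac{(m_b-m_0)(X_{t-1})}\sigma,\qquad\Theta=\sum_{t=1}^T\theta_t^2\le\frac{L^2b^2N_T(b)}{4\sigma^2}.$$
The likelihood ratio of $\mathbb P^b$ to $\mathbb P^0$ on $\mathcal F_T$ is
$$\Lambda=\exp\Big(\sum_{t=1}^T\theta_t\,\frac{X_t-m_0(X_{t-1})}\sigma-\frac\Theta2\Big).$$

*Step 1. Recurrence.* By Theorem 9.1.8 of Meyn and Tweedie (1993), an irreducible chain is Harris recurrent if some $U\ge0$ with petite sublevel sets satisfies $\mathbb E_yU(X_1)\le U(y)$ outside a petite set. The transition density of $\mathbb P^0$ is positive and continuous, so this chain is Lebesgue-irreducible and compact sets are petite. Hence $N_T(\mathcal D)\to\infty$ almost surely under $\mathbb P^0$.

The variable $\Lambda^2e^{-\Theta}$ is the likelihood ratio for the doubled perturbation, so it has mean one under $\mathbb P^0$. Since $Lb\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb P^b(N_T(\mathcal D)\le k)\le\Big(e^{k/(4\sigma^2)}\,\mathbb P^0(N_T(\mathcal D)\le k)\Big)^{1/2}.$$
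This proves Assumption R for $\mathcal Q_0$. It follows that the positive sequence $\underline n_T=\inf_{\mathbb P\in\mathcal Q_0}\mathbb E_{\mathbb P}N_T(\mathcal D)$ diverges.

If $m_0=0$, the drift condition holds with $U(y)=y^2$, and $|m_b|\le1$ everywhere. Assumption P then gives $\mathbb P^b(X_t\in\mathcal D)\ge\delta$ for all $t$, so the infimum is at least $\delta T$.

*Step 2. Two points.* Let $\mathbb P_*^b$ be the law of the chain with regression $m_b$ started from $\underline P$. Assumption P with $a=0$ gives $\mathbb P^b\ge\delta\mathbb P_*^b$.

The function $n_T(b)=\mathbb E_*^0N_T(b)$ is continuous in $b$. By Harris recurrence, it diverges with $T$ for each $b>0$. For large $T$ there is therefore a $b=b_T$ with $L^2b^2n_T(b)=\sigma^2$. Moreover $b_T\to0$ and $n=n_T(b_T)\to\infty$.

On $\mathcal F_T$, the Kullback–Leibler divergence of $\mathbb P_*^0$ relative to $\mathbb P_*^b$ is $\mathbb E_*^0\Theta/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

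The event $H=\{\widehat b_T\le2b\}$ contains $\{N_T(b)\ge n/4\}$. Lemma A.2-(ii) gives
$$\mathbb P_*^0(H)\ge1-\frac{n/4+c}{n+c}=\frac34-o(1).$$
On $H$ we have $R_T|m_b(x)-m_0(x)|\ge1/4$. Hence $H\subset H_0\cup H_b$, where $H_a=\{R_T|\widehat m_T-m_a(x)|\ge1/8\}$. Uniformly over estimators,
$$\mathbb P^0(H_0)+\mathbb P^b(H_b)\ge\delta\big(\mathbb P_*^0(H_0)+\mathbb P_*^b(H_b)\big)\ge\delta\Big(\mathbb P_*^0(H)-\frac14\Big)\ge\frac\delta2-o(1).$$
One of the two probabilities on the left is at least $\delta/4-o(1)$. $\square$

## APPENDIX B: PROOFS OF PROPOSITIONS 1 AND 2

**B.1. Proof of Proposition 1.** Let $X_0$ be uniform on $(-1,1)\cup(3,5)$, and let the $e_t$ be i.i.d. uniform on $(-1,1)$ and independent of $X_0$. For $a\ge7$ and $0<\epsilon<1$, set $X_t=m(X_{t-1})+e_t$ with
$$m(y)=\begin{cases}0,&y<3+\epsilon,\\ a,&3+\epsilon\le y\le5,\\ 4,&y>5.\end{cases}$$
From any point of $\mathcal D$ the next state has law $\underline P$. Hence the minorization holds with $\delta=1$, and $\mathbb EN_T(\mathcal D)\ge T/2$. Each $X_t$ has a density, $m=0$ on $\mathcal D$, and $|e_t|\le1$. So the law of the chain is in $\mathcal P_{\mathcal D}(L,\sigma)$. From every starting point the law of $X_3$ is at least $(\epsilon/2)\underline P$, so the chain is uniformly ergodic.

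With probability at least $(1-T\epsilon)/2$, we have $X_t\in[3+\epsilon,5)$ for all even $t<T$. On this event $X_t>a-1\ge6$ for all odd $t\le T$. Therefore
$$N_T(\mathcal D)=0,\qquad\widehat b_T=\min_{t<T}X_t<5,\qquad m_T(0;\widehat b_T)>a-1.$$
It follows that $R_T|m_T(0;\widehat b_T)-m(0)|>(a-1)/5$. Take $a\ge\max(7,5z+1)$ and let $\epsilon\to0$. $\square$

**B.2. Proof of Proposition 2.** Let $f=\mathbb I_{\mathcal D}$. By (3.1) and Lemma A.2-(i), $\underline n_T\le c+G_T(f)$. Since $\mathbb P\le M\mathbb P_*$, Lemma A.2-(ii) gives $\mathbb P(N_T(\mathcal D)\le k)\le M(k+c)/\underline n_T$, which tends to zero. $\square$
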